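# The Limit of Policy Space Reduction in Staged Dynamic Treatment Regimes: Three Values Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can reveal that a dynamic treatment regime (DTR) needs only part of a patient's history. Zhang and Bareinboim (2020) use this to shrink the policy space before online learning. We ask how much further it can be shrunk when the domains of the variables are known. We consider staged DTRs, which have one outcome, perfect recall, and covariates recorded in causal order. Treatments discarded by the reduction are held fixed. If every variable other than the treatments and the outcome has at least three values, we show that a cut condition characterizes exactly which restrictions of the evidence preserve the optimal value. Earlier multi-decision completeness proofs let the domains grow with the diagram. The number three is optimal: one binary mediator can break the characterization, however large the other domains are. We also give a family of diagrams with $m$ baseline covariates whose minimax regret over $T\ge 2^m$ episodes is $O(\sqrt T)$ when an unobserved mediator has two values, and $\Omega(\sqrt{2^mT})$ when it has three.

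## 1. Introduction

A physician who treats a patient over several stages accumulates a long record, and not all of it bears on each choice. Knowing which parts can be ignored matters, because the number of decision rules is doubly exponential in the number of variables they read. Zhang & Bareinboim (2020) therefore begin their online algorithms with a procedure, `Reduce`, that deletes evidence and treatments using the causal diagram. They prove that its output is the unique policy space at which their deletion rules stop. This leaves open whether other rules could go further. The learner also knows the finite domain of each variable, and `Reduce` makes no use of this knowledge.

The deletion rules come from the literature on influence diagrams (Shachter, 1998; Nielsen & Jensen, 1999; Lauritzen & Nilsson, 2001). For a single decision they are complete: each surviving observation is valuable in some model (Lee & Bareinboim, 2020; Everitt et al., 2021). The closest work to ours is van Merwijk et al. (2022), who prove completeness for chance observations in all soluble influence diagrams, a wider class than the one studied here. Their construction chooses its own domains. It merges copies of nodes into product variables and controls later decisions through tables of random bits indexed by upstream values. It therefore does not settle the question for prescribed small domains.

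The rules are known to be incomplete when the evidence is an earlier decision, which can sometimes be recomputed (Lee & Bareinboim, 2020). Carey et al. (2024) give sufficient conditions for such evidence to be valuable, again with freely chosen domains, and note that no criterion had been proved complete.

One might expect domain sizes to play no role, since d-separation is complete for conditional independence on all nontrivial finite domains (Meek, 1995). We show that sequential decisions behave differently. Our contributions, all for staged DTRs (Def. 1), are as follows.

1. Suppose every variable other than the treatments and the outcome has at least three values. With discarded treatments held fixed, we characterize the choices of evidence that preserve the optimal value (Thm. 1). Recomputing earlier treatments is the only possible improvement on `Reduce`, and minimum cuts give the smallest such space (Corol. 1).
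2. Three cannot be replaced by two. On a family of binary diagrams, `Reduce` leaves more than $2^{2^m}$ policies where 32 suffice (Thm. 3).
3. On the same diagrams, a third value of one unobserved variable raises the minimax regret by a factor exponential in $m$ (Thm. 4).

All proofs are in Appendices A and B.

### 1.1. Preliminaries

We follow the notation of Zhang & Bareinboim (2020). A signature $[\![\mathcal G,\Pi,Y]\!]$ consists of a causal diagram $\mathcal G$, a policy space $\Pi$ in which each treatment $X$ reads a history $H_X$, and a real-valued outcome $Y$. *Covariates* are the non-treatment variables that occur in some history. The outcome occurs in none. The *manipulated diagram* replaces the arrows into each treatment $X$ by arrows from $H_X$. The ancestors $An(\cdot)$ of a set include the set itself.

Domains $\mathcal D_V$ are part of the signature. They are finite and have at least two values. A structural causal model (SCM) *conforms* if:

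- it has these domains;
- each mechanism reads only its parents in $\mathcal G$ and mutually independent exogenous variables;
- two variables share an exogenous variable only when a bi-directed arrow joins them.

Exogenous domains are unrestricted. Two policy spaces are *equivalent* if they have the same optimal expected outcome in every conforming SCM.

**Definition 1 (Staged).** A signature is *staged* if $\mathcal G$ has a topological ordering in which each $H_X$ consists of exactly the treatments and covariates that precede $X$.

This is the usual longitudinal design: nothing is forgotten, and no covariate is recorded at a later stage than its effects. The planner of Zhang & Bareinboim (2020, App. D) uses an ordering of this kind. Unobserved variables and confounding may be placed arbitrarily.

`Reduce` visits the treatments from last to first. At $X$, it deletes each $Z\in H_X$ that is d-separated from $Y$ by $(H_X\cup\{X\})\setminus\{Z\}$ in the current manipulated diagram. If $X$ is not an ancestor of $Y$, it deletes all of $H_X$. Finally, it discards the treatments that are not ancestors of $Y$ and returns a space $\Pi_{\text{MIN}}$. We use two published facts: each deletion preserves the optimal value, and deletable evidence stays deletable after other deletions (Zhang & Bareinboim, 2020, Lems. 2 and 9).

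## 2. Equivalent Policy Spaces

Let $X_1,\dots,X_n$ be the treatments that `Reduce` retains, in order, and let $R_k$ be the evidence it leaves to $X_k$. Let $H_k\supseteq R_k$ be the original history of $X_k$ without the discarded treatments.

For $\boldsymbol E=(E_1,\dots,E_n)$ with $E_k\subseteq H_k$, let $\Pi[\boldsymbol E]\subseteq\Pi$ be the space in which $X_k$ reads only $E_k$ and each discarded treatment is held at a fixed value. Discarded treatments do not affect $Y$ in the reduced diagram, so $\Pi[\boldsymbol R]$ is equivalent to $\Pi$. Holding them fixed prevents their use as memory cells that copy a covariate.

**Definition 2 (Chain).** A *chain ending at $X_k$* is a sequence
$$S\mapsto X_{j_1}\mapsto\cdots\mapsto X_{j_r}=X_k,\qquad r\ge1,$$
where $S\in R_{j_1}$ is a covariate and $X_{j_a}\in R_{j_{a+1}}$ for $a<r$. A set *cuts* the chain if it contains one of $S,X_{j_1},\dots,X_{j_{r-1}}$.

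**Theorem 1.** *Let $[\![\mathcal G,\Pi,Y]\!]$ be staged, and let every variable other than the treatments and $Y$ have at least three values. Then $\Pi[\boldsymbol E]$ is equivalent to $\Pi$ if and only if each $E_k$ cuts every chain ending at $X_k$. Moreover, no space obtained from some $\Pi[\boldsymbol E]$ by leaving a retained treatment to its natural mechanism is equivalent to $\Pi$.*

Chains with $r=1$ show that every covariate in $R_k$ is indispensable to $X_k$. The "if" direction holds on all domains and is the implied-variable argument of Lee & Bareinboim (2020). Our contribution is the converse.

**Corollary 1.** *Under the assumptions of Thm. 1, an equivalent space $\Pi[\boldsymbol E]$ with the fewest deterministic policies is obtained from one minimum-weight vertex cut per retained treatment.*

As an example, take $S\to W\to Y$ and $X_k\to Y$ for $k\le n$, with $n\ge3$, binary treatments and ternary $S,W$. Let $S$ be recorded before $X_1$, and $W$ just before $X_n$. `Reduce` gives $R_n=\{W,X_1,\dots,X_{n-1}\}$, so it leaves more than $2^{3\cdot2^{n-1}}$ policies. The minimum cuts are $E_k=\{S\}$ for $k<n$ and $E_n=\{S,W\}$. They leave $2^{3n+6}$ policies, and no equivalent $\Pi[\boldsymbol E]$ has fewer.

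### 2.1. Witnesses on Three Values

It is not enough to make the best choice of $X_k$ depend on $S$. An earlier treatment that is indifferent between its actions could signal $S$ to $X_k$ at no cost. A witness must therefore control the other treatments too.

A *course* is a value $g$ of $H_n\cup\{X_n\}$. A policy *follows* $g$ if, for each $k$, it assigns $X_k$ its value in $g$ with probability one whenever $H_k$ agrees with $g$.

**Theorem 2.** *Under the assumptions of Thm. 1, fix a chain $S\mapsto X_{j_1}\mapsto\cdots\mapsto X_{j_r}$. There are a conforming SCM and two courses $g,g'$, differing exactly at $S,X_{j_1},\dots,X_{j_r}$, such that every optimal policy in $\Pi[\boldsymbol H]$ follows both. If no chain is specified, the same holds with $g=g'$.*

The difficulty is that arbitrarily many incentives may have to pass through one ternary variable, so they cannot be given separate coordinates. We argue algebraically instead. While the later decision rules stay fixed, the advantage of one action over another is, up to a positive factor, a polynomial in the model's probabilities. If this polynomial is irreducible, every mechanism appearing in it can be used to tip the decision.

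Three values make irreducibility provable: one absorbs the normalization of probabilities, and the other two carry independent signals. A backward induction chooses decision rules that keep the polynomials irreducible. A forward induction then builds the two courses.

## 3. Binary Mediators

Let $\mathcal G_m$ be the diagram with arrows
$$S_1,\dots,S_m\to W\to M\to Y,\qquad X_2\to M,\qquad X_1\to C\leftrightarrow Y.$$
Write $\boldsymbol S=\{S_1,\dots,S_m\}$, and let $H_{X_1}=\boldsymbol S$ and $H_{X_2}=\boldsymbol S\cup\{X_1,W,C\}$. Thus $X_1$ selects a diagnostic test with result $C$, and the therapy $X_2$ acts through an unobserved mediator $M$. The signature is staged.

`Reduce` returns $R_2=\{X_1,W,C\}$. It returns $R_1=\boldsymbol S$, since each path $S_i\to W\to M\to Y$ is open when $X_1$ is chosen.

**Theorem 3.** *In $\mathcal G_m$, let $|\mathcal D_M|=2$ and let the other domains be arbitrary. Then $\Pi[(\emptyset,\{W,C\})]$ is equivalent to $\Pi$.*

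The baseline covariates affect how valuable each test is, but they rescale the values of all tests by the same nonnegative factor. One test is therefore best for everyone. No chain $S_i\mapsto X_1$ is cut, so Thm. 1 can fail when just one of its variables is binary. If all variables are binary, $\Pi_{\text{MIN}}$ has $2^{2^m+8}$ deterministic policies, while the space in Thm. 3 has 32.

### 3.1. Consequences for Online Learning

In each of $T$ episodes, a learner executes a policy in $\Pi$ and observes the treatments, covariates and outcome. Its regret is $T$ times the optimal value minus its total outcome.

**Theorem 4.** *In $\mathcal G_m$, let every variable except $M$ have domain $\{0,1\}$, and let $T\ge2^m$.*

1. *If $|\mathcal D_M|=2$, some learner has expected regret $O(\sqrt T)$ in every conforming SCM, with a constant independent of $m$.*
2. *If $|\mathcal D_M|=3$, every learner has expected regret at least $\sqrt{2^mT}/64$ in some conforming SCM. This holds even if it is given the conditional mean of $Y$ for all treatments and covariates.*

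The algorithm `OFU-DTR` projects $M$ away, and its regret bound is $\tilde O(\sqrt{2^mT})$ in both cases (Zhang & Bareinboim, 2020, Thm. 3). That bound is thus tight up to logarithms for a ternary mediator, and too large by a factor of order at least $2^{m/2}$ for a binary one.

## 4. Conclusion

For staged DTRs in which every variable other than the treatments and the outcome has at least three values, we determined how far the evidence can be restricted when discarded treatments are held fixed. The required domain size does not grow with the horizon, and it cannot be lowered. Binary variables allow further reductions that can save an exponential factor in regret. We leave open a complete criterion in the presence of binary variables, and the extension to soluble diagrams that are not staged.

## Appendix A. Proofs of Results in Section 2

Form a directed acyclic graph $\mathcal B$ from $\mathcal G$ in three steps. Delete all arrows into treatments, including bi-directed ones. Replace each remaining bi-directed arrow by a new unobserved ternary root with two children. Delete the discarded treatments.

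We call the non-treatment nodes of $\mathcal B$ *chance nodes*. Any conditional probability tables for them define a conforming SCM in which the discarded treatments have no effect. The natural mechanisms of the treatments can be chosen freely. Parents and ancestors refer to $\mathcal B$ unless stated otherwise.

The *value* of an action at a history is the best conditional expected outcome attainable after taking it. For a binary treatment, the *advantage* is the value of action 1 minus that of action 0.

### Requisite Nodes

The following sets are a version of the requisite nodes of Shachter (1998). Put $F_{n+1}=\{Y\}$. For $k=n,\dots,1$, let $F_k$ be the smallest superset of $F_{k+1}$ closed under two rules, for arrows $U\to V$ between chance nodes:

- **(up)** If $V\in F_k$ and $U\notin H_k$, then $U\in F_k$.
- **(down)** If $U\in F_k\setminus H_k$ and $V\in An(H_k)$, then $V\in F_k$.

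Let $\bar F_k$ consist of $F_k$ and its parents. The *stage* of a covariate in $H_n$ is the least $t$ for which it lies in $H_t$. A *probe* is a covariate of some stage $t$ that lies in $F_t$. A *carrier* is a chance node that is neither a probe nor $Y$.

Since the sets $F_k$ are nested, the probes in $F_k$ are exactly the members of $F_k\cap H_k$ and all probes of stages after $k$.

**Lemma 1.** *For each $k\le n$:*

1. *Every carrier in $F_k$ lies outside $H_k$ and has a child in $F_k$. Ignoring directions, $F_k$ is connected by arrows whose tails are carriers.*
2. *$R_k\cup\{X_k\}\subseteq\bar F_k$.*

*Proof.* (1) Members of $F_k\cap H_k$ are probes. Each node of $F_k$ other than $Y$ first enters some $F_t$, $t\ge k$, through an arrow $U\to V$.

Under (up), the new node $U$ lies outside $H_t\cup F_{t+1}$. It is therefore a carrier, and it has the child $V$.

Under (down), $U$ is an ancestor of $H_t$ outside $H_t$. By staging it is not a covariate. It is not $Y$, which comes after the retained treatment $X_t$. So $U$ is a carrier. The new node $V$ is either in $H_t$, and so is a probe, or has a child in $An(H_t)$, which (down) also adds.

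(2) We use backward induction on $k$. Consider the manipulated diagram when `Reduce` reaches $X_k$, with bi-directed arrows replaced by roots. Let $K=H_{X_k}\cup\{X_k\}$, using the original history. Treatments in $K$ have all their parents in $K$, and each later retained $X_t$ has parents $R_t$.

Let $Z\in R_k\cup\{X_k\}$. There is a path from $Y$ to $Z$ that is active given $K\setminus\{Z\}$. For $Z=X_k$, reverse a directed path to $Y$. For $Z\in R_k$, the absence of such a path would have led to its deletion. Every node on the path is an ancestor of $K\cup\{Y\}$, so none is a later discarded treatment.

Walk along the path from $Y$. We claim that each node reached lies in $\bar F_k$, and lies in $F_k$ if entered through an arrowhead. Note that (up) places every chance node of $\bar F_k\setminus H_k$ in $F_k$. Let $U$ be the current node and $V$ the next.

Suppose $U\leftarrow V$. If $U\in K$, it is a collider and so lies in $F_k$. Otherwise it lies in $F_k$ or is a later retained $X_t$. The node $V$ is $Z$ or a non-collider outside $K$, so it is not a discarded treatment. Hence $V\in\bar F_k$, where for $U=X_t$ we use $R_t\subseteq\bar F_t\subseteq\bar F_k$.

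Suppose $U\to V$. Then $U\notin K$. The path continues along arrows to a collider or to $Z$, so $U$ and $V$ are ancestors of $K$. Thus $U$ is not a later treatment, and $U\in F_k\setminus H_k$. Follow a directed path from $U$ through $V$ to its first node in $K$. It meets no later treatment. It cannot end at a treatment in $K$, whose parents all lie in $K$. So this path lies in $\mathcal B$ and ends in $H_k$, and (down) gives $V\in F_k$. □

### Advantage Polynomials

Let $L_k$ be a child of $X_k$ that lies in $F_t$ for the largest possible $t$. Lem. 1 gives
$$L_k\in F_k,\qquad X_k\in R_t\ \Longrightarrow\ L_k\in F_t. \tag{1}$$
By staging, $L_k\notin An(H_k)$.

Call stage $k$ *active* if some probe has stage $k$, and *passive* otherwise. Prune $\mathcal B$ by deleting all arrows out of probes, $Y$ and treatments, except $X_k\to L_k$ for active $k$. Let carriers take values in $\{0,1,2\}$ and all other nodes in $\{0,1\}$. For $Y$, this amounts to selecting two values and rescaling.

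A *model* $\theta$ is a family of strictly positive tables on the pruned graph. Its coordinates are the entries $\theta_V(v\mid pa_V)$ with $v\ne0$. It *ignores* a set if no table depends on parents in that set. Let $\Theta_k$ be the models that ignore $H_k\cup\{X_k\}$, with those parents omitted from the coordinates. Substituting a history $h$ and an action $x$ for these parents turns $\theta$ into $\theta^{h,x}\in\Theta_k$. A point of $\Theta_k$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Such points are dense.

A *pattern* at stage $k$ is a value $c$ of $F_k\cap H_k$, and $\mathbf 1$ is the all-ones pattern. A *probe rule* $\pi_k$ maps patterns to $\{0,1\}$. Given probe rules for the active stages after $k$, define for $\xi\in\Theta_k$
$$P_{k,c}(\xi)=\sum y\prod_{V\in F_k}\xi_V(v\mid pa_V).$$
The sum is over the values of $F_k\setminus H_k$, with $F_k\cap H_k$ set to $c$ and later treatments set by their rules.

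**Lemma 2.** *In a model $\theta$, take action $x$ at a history $h$ of pattern $c$, and then follow the probe rules. The conditional expected outcome is $\kappa P_{k,c}(\theta^{h,x})$, where $\kappa>0$ depends only on $h$ and the tables of $An(H_k)$.*

*Proof.* The set $F_k\cup An(H_k)$ contains the chance parents of its members and everything the rules read. All other chance nodes therefore sum out.

By (up), the tables of $F_k$ involve no chance node outside $F_k\cup H_k$. By (down), the tables of $An(H_k)\setminus F_k$ involve no node of $F_k\setminus H_k$. By staging, they involve no $X_t$ with $t\ge k$. The sum thus factors into $P_{k,c}(\theta^{h,x})$ and a positive term. Divide by the probability of $h$. □

Let $A_{k,c}(\xi,d)$ be $P_{k,c}(\xi)$ with the table of $L_k$ replaced by a signed table $d$ whose rows sum to zero. If the later rules are optimal at all histories, Lem. 2 shows that the advantage at $h$ has the sign of
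$$A_{k,c}\big(\theta^{h,0},\ \theta^{h,1}_{L_k}-\theta^{h,0}_{L_k}\big). \tag{2}$$

The variables of this integer polynomial form one *block* per node of $F_k$, with $d$ as the block of $L_k$. It has degree at most one in each block. It is homogeneous linear in $d$. When $c=\mathbf 1$, it is also homogeneous linear in the block of each probe in $F_k\cap H_k$.

Finally, define the integer
$$N_k(c)=\sum_{c'}(-1)^{z(c,c')}\prod_{t>k,\ t\text{ active}}\pi_t(c,c').$$
Here $c'$ ranges over the values of the probes of stages after $k$, the function $z$ counts zeros, and each rule reads its own pattern from $(c,c')$.

**Lemma 3.** *Suppose $N_k(\mathbf 1)\ne0$, and write $A=A_{k,\mathbf 1}$.*

1. *$A$ is irreducible and has degree $|F_k|$.*
2. *If the linear form $A_{k,c}(\xi,\cdot)$ is a multiple of $A(\xi,\cdot)$ at a generic $\xi$, then $A_{k,c}=\mu_cA$ and $N_k(c)=\mu_cN_k(\mathbf 1)$ for a constant $\mu_c$.*
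3. *Write $A=A(u,w,r)$, where $A$ is homogeneous linear in the block $u$, and $w$ is another block. The forms $A(\cdot,w,r)$ and $A(\cdot,w',r)$ are linearly independent outside the zero set of a nonzero integer polynomial in $(w,w',r)$.*

*Proof.* If $F_k=\{Y\}$, there is only one pattern and $A$ is a single variable, so the claims are immediate. Assume $|F_k|\ge2$.

(1) The remaining parents of a node $V\in F_k$ are carriers in $F_k$ and later active treatments. Select two coordinates in its block, both with all treatment parents equal to 1:

- $a_V$, where $V$ and all its carrier parents equal 1;
- $b_V$, where all its carrier parents equal 2, and $V$ equals 2 if it is a carrier and 1 otherwise.

These are distinct, because a non-carrier has a carrier parent in $F_k$ by Lem. 1. Set all other coordinates to zero.

The part of $A_{k,c}$ of degree $|F_k|$ is obtained by replacing each entry for the value 0 with minus the sum of the other entries in its row. Consider a term that survives the specialization. Every carrier has a child in $F_k$, so its value is nonzero. A carrier agrees with its carrier parents, and carriers with a common child agree. By connectivity, the carriers all equal 1 or all equal 2. Every later active treatment equals 1 by Eq. (1), and $y=1$. Each probe equal to 0 contributes a factor $-1$. The specialized top-degree part is therefore
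$$N_k(c)\Big(\prod_{V\in F_k}a_V+\prod_{V\in F_k}b_V\Big). \tag{3}$$

In particular, $A$ has degree $|F_k|$ and degree exactly one in each block. A nontrivial factorization of $A$ would split the blocks into two nonempty groups, one per factor. Taking top-degree parts would factor Eq. (3) along the same split. This is impossible, since its coefficient matrix across any such split has rank two.

(2) By genericity,
$$A_{k,c}(\xi,d)\,A(\xi,e)=A_{k,c}(\xi,e)\,A(\xi,d)$$
is a polynomial identity. The irreducible $A(\xi,d)$ does not divide $A(\xi,e)$, which is nonzero and free of $d$. So it divides $A_{k,c}(\xi,d)$. The quotient is constant by degree. Now compare Eq. (3) for $c$ and for $\mathbf 1$.

(3) Otherwise all $2\times2$ minors vanish, so
$$A(u,w',r)\,A(u',w,r)=A(u',w',r)\,A(u,w,r)$$
identically. Then $A(u,w,r)$ divides a factor on the left. Both are nonzero, the first is free of $w$, and the second is free of $u$. This is a contradiction. □

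### Choosing the Probe Rules

A *box* is an open sup-norm ball contained in the set of models. It is a product of convex sets, one per table. If its center ignores a set of variables, substituting values for those parents maps the box into itself.

Fix a probe $C_k$ of each active stage $k$. Write $\theta[\lambda]$ for $\theta$ with the table of $C_k$ replaced by $\lambda$. Put $H_{n+1}=H_n\cup\{X_n\}$.

**Lemma 4.** *There are probe rules for the active stages and boxes $\mathcal O_0\subseteq\dots\subseteq\mathcal O_n$ with the following properties.*

- **(a)** *The center of $\mathcal O_k$ ignores $H_{k+1}$. In every model of $\mathcal O_k$, the rules of the active stages after $k$ are optimal at all histories.*
- **(b)** *$N_k(\mathbf 1)\ne0$ for $1\le k\le n$.*
- **(c)** *For active $k$, there are a sign $s_k\in\{\pm1\}$ and a table $\lambda_k$ ignoring $H_k$ such that, for all $\theta\in\mathcal O_{k-1}$, we have $\theta[\lambda_k]\in\mathcal O_k$. At histories of pattern $\mathbf 1$, the advantage of $X_k$ has sign $s_k$ in $\theta$ and $-s_k$ in $\theta[\lambda_k]$.*

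*Proof.* Let $\mathcal O_n$ be a box around the uniform tables, and note that $N_n(\mathbf 1)=1$. Suppose $\mathcal O_k$ and the later rules are constructed. If $k$ is passive, take $\mathcal O_{k-1}=\mathcal O_k$. Then $N_{k-1}(\mathbf 1)=N_k(\mathbf 1)$. (At stage 0 the pattern is empty.)

Let $k$ be active. Choose a generic $\xi\in\mathcal O_k\cap\Theta_k$, and put $\ell_c=A_{k,c}(\xi,\cdot)$. By Lem. 3(3), there is a table $\lambda$ arbitrarily close to $\xi_{C_k}$ for which $\ell^*=A_{k,\mathbf 1}(\xi[\lambda],\cdot)$ and $\ell_{\mathbf 1}$ are independent. Take it close enough that $\xi[\lambda]$ and $\xi[\bar\lambda]$ lie in $\mathcal O_k\cap\Theta_k$, where $\bar\lambda=2\xi_{C_k}-\lambda$. The form belonging to $\bar\lambda$ is $2\ell_{\mathbf 1}-\ell^*$.

Choose $d_0\in\ker\ell_{\mathbf 1}$ at which $\ell^*$, and every $\ell_c$ that is not a multiple of $\ell_{\mathbf 1}$, is nonzero. Choose $d^+,d^-$ with $\ell_{\mathbf 1}(d^+)>0>\ell_{\mathbf 1}(d^-)$, so close to $d_0$ that these forms and $2\ell_{\mathbf 1}-\ell^*$ keep their signs. This gives two candidate rules,
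$$\pi^\pm(c)=I\{\ell_c(d^\pm)>0\}.$$
If $\ell_c=\mu_c\ell_{\mathbf 1}$, then $\pi^+(c)-\pi^-(c)=\operatorname{sgn}\mu_c$. At all other patterns the candidates agree.

By definition,
$$N_{k-1}(\mathbf 1)=\sum_c\pi_k(c)N_k(c),$$
summed over the patterns whose probes of stages before $k$ equal 1. By Lem. 3(2), the values of this sum for the two candidates differ by
$$N_k(\mathbf 1)\sum_c|\mu_c|,$$
where $c$ is further restricted to the proportional forms. This is nonzero because $\mu_{\mathbf 1}=1$. Hence one candidate gives $N_{k-1}(\mathbf 1)\ne0$. Call it $\pi_k$, and let $d$ be its signed table.

Put $s_k=\operatorname{sgn}\ell_{\mathbf 1}(d)$. The forms belonging to $\lambda$ and $\bar\lambda$ have opposite signs at $d$. Let $\lambda_k$ be the table that gives sign $-s_k$.

Let $\theta^0$ be $\xi$ with the table of $L_k$ replaced by $\xi_{L_k}+\varepsilon x_kd$. It ignores $H_k$. For small $\varepsilon>0$, both $\theta^0$ and $\theta^0[\lambda_k]$ lie in $\mathcal O_k$.

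By Eq. (2), the advantage in $\theta^0$ at pattern $c$ has the sign of $\ell_c(d)$. The nonzero signs, and those required in (c), persist on a small box $\mathcal O_{k-1}$ around $\theta^0$. If $\ell_c(d)=0$, then $\ell_c$ is a multiple of $\ell_{\mathbf 1}$ with $\mu_c=0$. In that case $A_{k,c}$ vanishes identically, and both actions are optimal throughout $\mathcal O_k$. So $\pi_k$ is optimal at all histories on $\mathcal O_{k-1}$. □

### Proof of Theorem 2

Let $J=\{j_1,\dots,j_r\}$, or $J=\emptyset$ if there is no chain. If $S$ is a probe, choose it as the $C_t$ of its stage. Start from a model in $\mathcal O_0$.

We build $g,g'$ stage by stage. Along the way we perturb the tables, restore some pruned arrows, and give some probes a rare third value 2. We call the evolving collection of tables the *network*.

**Views.** Neither partial course will contain a probe equal to 0. The *view* of a partial course is the model obtained from the network as follows. Substitute the course's values wherever they occur as parents. For each probe in the course, use the entries of its observed value as the entries for the value 1. If the observed value is 2, first divide these entries by a constant $\rho>0$ fixed when that value was introduced.

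Such constants cancel on conditioning. So the decision problem after the partial course is the same as the problem in its view after the corresponding history with all probes equal to 1.

We maintain two invariants after stage $k$.

- **(I1)** Both partial courses have positive probability under their own actions. Each of these actions is uniquely optimal at its history. The courses differ exactly at the members of the chain that have occurred.
- **(I2)** Only arrows out of $H_k\cup\{X_k\}$ have been restored, and only probes in $H_k$ have a third value. Both views lie in $\mathcal O_k$.

An action value is a maximum over finitely many continuation policies. It is thus continuous in the network's entries at any history of positive probability, including when a new value is given small probability. Hence sufficiently small changes preserve the unique optimality already achieved.

**Split nodes.** Call a node *split* if the two views take its table from disjoint sets of network entries. This happens when the courses differ at one of its current parents, or when it is the probe $S$ and has been recorded. For every other node, the views use the same entries.

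Entries for nonzero values can be varied freely, with the value 0 absorbing the change. Therefore a small perturbation moves the pair of views off any proper algebraic subset of the pairs that agree at unsplit nodes. In particular, we can make a form $A_{k,\mathbf 1}$ in a block $u$ nonzero in both views. If another block of $F_k$ is split, Lem. 3(3) lets us make the two forms independent. Indeed, the relevant minor is a nonzero polynomial even when all further split blocks are set equal.

**Stage $k$.** Append the covariates of stage $k$ with value 1 in both courses. If $S$ is a carrier of this stage, give it the value 2 in $g'$. By Lem. 4(a), the resulting views $\theta,\theta'$ still lie in $\mathcal O_{k-1}$. We must make both advantages nonzero, with opposite signs exactly when $k\in J$.

We first observe that *if $k\in J$, then $F_k$ contains a split node, unless $S$ is the probe $C_k$.* For $k=j_1$, Lem. 1 gives $S\in\bar F_k$. So $S$ is a probe in $F_k$ or has a child in $F_k$. Arrows out of a carrier were never pruned, and those out of a probe $S$ are restored below at its stage. For $k=j_a$ with $a>1$, Eq. (1) gives $L_{j_{a-1}}\in F_k$. This node is split, because the arrow $X_j\to L_j$ is always present once stage $j$ is complete.

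*Passive stage.* We choose signed tables $d,d'$, equal unless $L_k$ is split, so that $A_{k,\mathbf 1}(\theta,d)$ and $A_{k,\mathbf 1}(\theta',d')$ have the required signs. After a small perturbation, this is possible in each case:

- If $L_k$ is split, both forms are nonzero and $d,d'$ are chosen separately.
- If only other nodes of $F_k$ are split, the forms are independent, so one table can give any pair of signs.
- If no node of $F_k$ is split, then $k\notin J$, and the forms are equal and nonzero.

Restore $X_k\to L_k$. Keep the old table for $x_k=0$. For $x_k=1$, shift the rows used by $g$ by $\varepsilon d$ and those used by $g'$ by $\varepsilon d'$; shared rows are shifted once. For small $\varepsilon$, the views after either action lie in $\mathcal O_k$. Lem. 2 then gives the required advantages.

*Active stage.* We choose tables $\lambda,\lambda'$ for $C_k$ so that $\theta[\lambda]$ and $\theta'[\lambda']$ lie in $\mathcal O_k$ and have the required advantages.

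- If $k\notin J$, keep the current tables. Both signs are $s_k$ by Lem. 4(c).
- If $k\in J$, and $C_k$ is split or equals $S$, keep the current table for $g$ and take $\lambda'=\lambda_k$.
- Otherwise, another node of $F_k$ is split. After a perturbation, the two expressions in Eq. (2) are independent linear forms in a common table $\lambda=\lambda'$. By Lem. 4(c), the first vanishes somewhere on the segment from the current table to $\lambda_k$. Move slightly within its kernel so that the second is nonzero. Then move slightly off the kernel to give the first the opposite sign. Both models remain in the open product $\mathcal O_k$.

To realize a chosen table $\lambda$ along a course, move probability $\rho\lambda(1\mid\cdot)$ from $C_k=0$ to $C_k=2$ in the rows that the course uses, and set $C_k=2$ in the course. Its view becomes $\theta[\lambda]$, however small $\rho>0$ is.

If $C_k\ne S$, do this for both courses. When they share rows, their chosen tables coincide and the change is made once. If $C_k=S$, do it only for $g'$, since $g$ keeps its current table. In that case also restore the arrows out of $S$, duplicating rows so that the distribution is unchanged. Small $\rho$ preserves the earlier strict preferences.

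In either kind of stage, append the unique optimal actions. By Lem. 4(a), substituting them keeps the views in $\mathcal O_k$. This establishes (I1) and (I2).

**Optimal policies.** After stage $n$, the network lives on a subgraph of $\mathcal B$. It uses two values of $Y$ and at most three values of any other chance node. Give unused chance values probability zero.

A treatment $X_k$ may have further actions. When one of these is taken, let its only child $L_k$ toss a private fair coin and respond as if $X_k$ were the result. Any policy in $\Pi[\boldsymbol H]$ then acts on the binary-action network as a randomized strategy with private memory.

By telescoping the action values, the loss of this strategy is the sum over stages of the expected gap between the best action and the effective action. An optimal policy has zero loss. Suppose it follows $g$ before stage $k$, so that it reaches the history in $g$ with positive probability. Any action there other than the prescribed one gives a strictly worse effective action with probability at least $1/2$. The policy must therefore take the prescribed action with probability one. By induction it follows $g$, and likewise $g'$. □

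### Proof of Theorem 1

Suppose each $E_k$ cuts all chains ending at $X_k$. The expected outcome is affine in each decision rule, so $\Pi[\boldsymbol R]$ has a deterministic optimal policy $\sigma$.

Fix $k$. Call a variable *determined* if it lies in $E_k$, or if it is a treatment $X_j$, $j<k$, and every member of $R_j$ is determined. If some member of $R_k$ were undetermined, repeatedly passing to undetermined evidence would end at a covariate and produce an uncut chain. So all of $R_k$ is determined, and $X_k$ can compute it from $E_k$ using the earlier rules of $\sigma$. By induction on $k$, this defines a policy in $\Pi[\boldsymbol E]$ with the same distribution as $\sigma$.

Conversely, suppose $E_k$ fails to cut a chain ending at $X_k$. The courses from Thm. 2 agree on $E_k$ and differ at $X_k$. No policy in $\Pi[\boldsymbol E]$ follows both. Its maximum value is therefore strictly below that of $\Pi[\boldsymbol H]\subseteq\Pi$.

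For the last statement, apply Thm. 2 without a chain, and let every treatment's natural mechanism be an independent uniform draw. Leaving $X_k$ to this mechanism amounts to using the uniform decision rule. Such a policy does not follow $g$, so it is not optimal. □

*Proof of Corollary 1.* The number of deterministic policies is $\prod_k|\mathcal D_{X_k}|^{|\mathcal D_{E_k}|}$, and Thm. 1 constrains each $E_k$ separately. Consider the graph with arrows $Z\to X_j$ for $Z\in R_j$, and give each vertex $Z$ weight $\log|\mathcal D_Z|$. The best $E_k$ is a minimum-weight set, excluding $X_k$, that meets every directed path from a covariate to $X_k$. □

## Appendix B. Proofs of Results in Section 3

### Proof of Theorem 3

Fix a conforming SCM and label the values of $M$ as 0 and 1. Let $Y_0,Y_1$ be the potential outcomes under these values, and let $C_{x_1}$ be the potential test result. Put
$$p(w,x_2)=P_{w,x_2}(M=1),\qquad b(x_1,c)=E\big[(Y_1-Y_0)\,I\{C_{x_1}=c\}\big].$$

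Three groups of exogenous variables are mutually independent: those of $(\boldsymbol S,W)$, those of $M$, and those of $(C,Y)$. The value of test $x_1$ at $\boldsymbol s$ is therefore
$$Q(\boldsymbol s,x_1)=E[Y_0]+\sum_wP(w\mid\boldsymbol s)\sum_c\max_{x_2}\,p(w,x_2)\,b(x_1,c).$$

Write the largest and smallest values of $p(w,\cdot)$ as $\alpha(w)\pm\beta(w)$, with $\beta(w)\ge0$. The inner maximum equals $\alpha(w)b(x_1,c)+\beta(w)|b(x_1,c)|$. Since $\sum_cb(x_1,c)=E[Y_1-Y_0]$,
$$Q(\boldsymbol s,x_1)=E[Y_0]+E[\alpha(W)\mid\boldsymbol s]\,E[Y_1-Y_0]+E[\beta(W)\mid\boldsymbol s]\sum_c|b(x_1,c)|.$$

A maximizer $x_1^*$ of $\sum_c|b(x_1,c)|$ is thus optimal for every $\boldsymbol s$. After it, an optimal therapy maximizes $p(w,x_2)b(x_1^*,c)$, which requires only $w$ and $c$. □

### Proof of Theorem 4

(1) By Thm. 3, one of 32 fixed deterministic policies is optimal. Treat them as the arms of a stochastic bandit. With $K$ arms and rewards in $[0,1]$, the MOSS algorithm has expected regret $O(\sqrt{KT})$ with a universal constant (Audibert & Bubeck, 2009).

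(2) We use Assouad's method (see Tsybakov, 2009). Let $K=2^m$ and $\varepsilon=\frac18\sqrt{K/T}\le\frac18$. For each map $\tau:\{0,1\}^m\to\{0,1\}$, define an SCM as follows.

- $\boldsymbol S$ is uniform, and $P(W=\tau(\boldsymbol s)\mid\boldsymbol s)=\frac12+\varepsilon$.
- The confounder of $C$ and $Y$ is a pair $(U_0,U_1)$ of independent fair bits, and $C=U_{X_1}$.
- $M=W$ if $X_2=1$, and $M=2$ otherwise.
- $Y=U_M$ if $M\in\{0,1\}$, and $Y$ is an independent fair bit otherwise.

The conditional mean of $Y$ given the treatments and covariates does not depend on $\tau$.

If $X_1=W$, the best rule is $X_2=C$, with expected outcome $3/4$. If $X_1\ne W$, every rule gives $1/2$. The value of $x_1$ at $\boldsymbol s$ is thus $\frac12+\frac14P(W=x_1\mid\boldsymbol s)$. Choosing $x_1\ne\tau(\boldsymbol s)$ costs at least $\varepsilon/2$ in expectation.

Let $\tau,\tau'$ differ only at $\boldsymbol s$. The two SCMs differ only in the law of $W$ given $\boldsymbol s$. By the chain rule, the Kullback–Leibler divergence between the learner's records before any episode is at most
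$$\frac TK\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16\varepsilon^2T}{K}=\frac14.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over $\tau$ and $\tau'$, the learner therefore chooses the wrong test at $\boldsymbol s$ with probability at least $1/4$.

Now average over $\boldsymbol s$ and a uniform $\tau$, and sum over the episodes. The average expected regret is at least
$$T\cdot\frac14\cdot\frac\varepsilon2=\frac{\sqrt{KT}}{64},$$
so some $\tau$ gives at least this much. □
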